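# Online Graph Learning at Any Condition Number: The Cost of Changing an Edge

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how closely a changing weighted graph can be tracked from one smooth Gaussian signal per round. We give a polynomial-time algorithm whose cumulative squared Fisher–Rao error on $d$ nodes is $\tilde O(d^2+M_T+dV_T)$. Here $M_T$ counts all single-edge changes, while $V_T$ counts only the changes needed to maintain a constant-factor spectral approximation of the graph. The algorithm knows neither. Degrees, sparsity and the spacing of changes are unrestricted, and the horizon and the spectral range enter only through logarithms. For spectrally stable graphs, growing or shrinking graphs, and changes of low leverage, the bound becomes $\tilde O(d^2+M_T)$. This rate is minimax optimal up to logarithms.**

***Index Terms*—Graph learning, time-varying graphs, dynamic regret, minimax rates, spectral sparsification**

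## I. Introduction

Graph learning (GL) recovers a weighted graph from signals on its nodes. A standard premise is that the signals vary little across heavy edges [1], [2]. Its usual statistical form is a Gaussian distribution whose precision matrix is the graph Laplacian.

In online graph learning (OGL), one signal arrives per round while the graph changes. Proximal and prediction-correction methods follow the minimizer of a regularized objective [3], [4]. Zhang and Wang [5] observed that the right regularization depends on the current sparsity, and combined several choices by expert tracking. Given the number of switches, they bound a smoothness regret by $O(\sqrt T)$ times one plus a path length. These guarantees compare the algorithm with another estimator. They leave open how close one can stay to the true graph, and how much one changed edge costs.

The statistical literature does not settle this for Laplacians. Results on time-varying Gaussian models [6]–[8] bound the spectra or norms of the covariance and its inverse. Baby and Wang [9] obtain optimal dynamic regret for strongly convex losses, with constants that depend on the gradient bound and the curvature. For the Gaussian likelihood, these constants grow with the condition number, which is already $d$ for a star and of order $d^2$ for a path. The condition-free results of [10], [11] concern a fixed graph. The obstacle is a conflict of coordinates: an edge change is sparse in the edge weights, but the likelihood is well conditioned only after whitening by the unknown, moving graph.

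We resolve this conflict with a dictionary that follows the graph. An edge change affects only polylogarithmically many of its coefficients, and the likelihood is well conditioned in them. The main step is to update the dictionary at a cost of $\tilde O(d)$ per direction in which the geometry moves, whereas relearning the coefficients would cost about $d^2$. This gives a bound for every sequence of connected graphs. For example, a network that acquires its edges one by one, in any order and at any times, can be tracked with total error $\tilde O(d^2)$. That is also the cost of learning a single static dense graph.

## II. Problem Formulation

This section fixes the error measure and describes how we count changes.

### A. Laplacians and Their Distance

For a pair $e=\{i,k\}$ of nodes, let $b_e$ be the difference of the corresponding coordinate vectors. A Laplacian is a matrix $L=\sum_e w_eb_eb_e^\top$ with $w_e\ge0$. All matrices act on $\mathbf 1^\perp$, and functions on the nodes are taken modulo constants. Thus connected graphs have invertible Laplacians, and $I$ is the Laplacian of the complete graph with weights $1/d$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $X_+$ for the positive part of a symmetric matrix.

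If $\mu_i$ are the eigenvalues of $L^{-1}P$, the squared Fisher–Rao distance is, up to normalization,
$$\rho^2(P,L)=\sum_i\ln^2\mu_i. \tag{1}$$
It is a scale-free relative error: all cuts and effective resistances of two graphs agree within a factor $\exp(\rho)$. To second order, $\rho^2/2$ is the expected excess of the likelihood loss $x^\top Px-\ln\det P$ under $x\sim\mathcal N(0,L^{-1})$.

### B. Problem Statement

In round $t=1,\dots,T$, the learner outputs a Laplacian $\hat L_t$ and then receives a signal $x_t$ from an unknown graph $L_t$. It knows $T$ and a number $B$ such that all spectra lie in $[1/B,B]$. An *edit* inserts, deletes or reweights one edge, so the number of edits is
$$M_T=\sum_{t<T}\#\{e:w_{t+1,e}\ne w_{t,e}\}.$$

Fix $\kappa\ge1$; the choice $\kappa=3$ suffices for our examples. A *skeleton* is any sequence of Laplacians with $Q_t\preceq L_t\preceq\kappa Q_t$. We define
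$$V_T=\min_{\text{skeletons}}\ \sum_{t<T}\min\{d,\ \text{number of edits from }Q_t\text{ to }Q_{t+1}\}. \tag{2}$$
Every sequence is its own skeleton, so $V_T\le M_T$. Section V shows that $V_T$ is often far smaller.

Let $\Lambda=\lceil\ln(8dTB\kappa)\rceil$. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $X\le(\kappa\Lambda)^CY$ for an absolute constant $C$.

## III. The Proposed Algorithm

The algorithm estimates the geometry crudely, builds a dictionary for it, and tracks each dictionary coefficient with its own pool of experts. Its parameters are
$$n=100d\Lambda,\quad K=(24\kappa)^3,\quad J=\lceil\log_2(d^2+d)\rceil,\quad \omega=8\Lambda J^2,$$
$$\sigma=2\Lambda K^3\omega,\quad \beta=\lceil10^4\kappa K^2\sigma\omega\rceil,\quad \tau^2=6K\Lambda,\quad \varepsilon=1/(8K^2\sigma^2).$$

### A. Reference Geometry

Time is divided into blocks $j=0,1,\dots$ of $n$ rounds. For $j\ge1$, let $S_j$ be the average of $x_tx_t^\top$ over block $j-1$. We compute
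$$\hat Q_j\in\arg\min_Q\ \operatorname{tr}\big(I-6\kappa S_j^{1/2}QS_j^{1/2}\big)_+ \tag{3}$$
over Laplacians with $I/(2B)\preceq Q\preceq BI$ and $Q\preceq2S_j^{-1}$. If there is none, we set $\hat Q_j=I$.

Since $\hat Q_j$ fluctuates in every direction, we follow it by rank-one steps. Let $A_0=I$. Starting from $A=A_{j-1}$, apply the following rules for as long as possible.

- If some $v$ has $v^\top A^{-1}v=1$ and $v^\top\hat Q_j^{-1}v\le1/(96\kappa)$, add $vv^\top$ to $A$.
- If some $v$ has $v^\top Av=1$ and $v^\top\hat Q_jv\le1/(96\kappa)$, add $vv^\top$ to $A^{-1}$.

The result $A_j$ is spectrally within a factor $96\kappa\le K$ of $\hat Q_j$.

### B. Dictionary

Call a family of functions $\phi_a$ *$s$-local* if, for every pair $e$, at most $s$ of them have $b_e^\top\phi_a\ne0$. We use the following tool.

**Lemma 1.** *For any connected Laplacian $Q$, one can compute in polynomial time a $4J^2$-local family of at most $2J^2d$ functions such that $\phi_a^\top Q\phi_a=1$ and $\Psi:=\sum_a\phi_a\phi_a^\top\succeq Q^{-1}/512$.*

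A dictionary consists of *atoms* $\phi_a$, *duals* $g_a$ and *budgets* $\nu_a$. The dictionary of block $0$ is empty. The *parent* $j'$ of block $j$ is obtained by erasing the lowest nonzero binary digit of $j$. We derive the dictionary of $j$ from that of $j'$ as follows.

1. Call an atom *stale* if $\phi_a^\top(A_j-A_{j'})\phi_a>K$.
2. Let $\mathcal W_j=\{f:A_jf=A_{j'}f,\ g_a^\top f=0\text{ for all stale }a\}$, or $\mathcal W_j=\{0\}$ if $j'=0$. Let $E$ be the $A_j$-orthogonal projector onto $\mathcal W_j$.
3. Drop the stale atoms, and replace each remaining dual by $E^\top g_a$.
4. If $E\neq I$, add the family of Lemma 1 for $\hat Q_j$. These atoms are *born* at $j$, with
$$g_a=(I-E)^\top\Psi^{-1}\phi_a,\qquad \nu_a=g_a^\top A_j^{-1}g_a+1/d. \tag{4}$$

Even a rank-one change adds a whole family of atoms. However, their total budget is then only $\tilde O(1)$, and the cost of learning a coefficient will be proportional to its budgets.

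Within block $j$ we use coordinates in which $A_j=I$. Signals and atoms are multiplied by $A_j^{1/2}$. Duals and the vectors $b_e$ are multiplied by $A_j^{-1/2}$. Laplacians and other precision matrices $X$ become $A_j^{-1/2}XA_j^{-1/2}$. The matrices $\Phi$ and $\Gamma$ have the current atoms and duals as columns.

### C. Expert-Tracking Algorithm

For each ordered pair $(a,a')$ of atoms, we track the coefficient $\phi_a^\top L_t\phi_{a'}$. The pair is *active* when both atoms are in the dictionary, and its state is frozen otherwise. Its experts are the multiples $u$ of $1/(d^2T)$ in $[-\beta,\beta]$. Call this set $\mathcal U$. The weights $\pi(u)$ start uniform. Put
$$\gamma=4\tau^2\sqrt{\nu_a\nu_{a'}},\qquad \eta=2\varepsilon/\gamma^2,\qquad \xi=1/(T+1).$$
The pair also stores an *anchor* $c$, initially zero. It predicts
$$\theta_{aa'}=c+\frac{\ln(Z_-/Z_+)}{2\eta\gamma},\qquad Z_\pm=\sum_u\pi(u)\exp\big(\pm\eta\gamma(c-u)-\eta\varepsilon(c-u)^2\big). \tag{5}$$

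The combined prediction $\Theta_t=\Gamma\theta\Gamma^\top$ need not be positive definite. To correct it, define the following sets and function on symmetric matrices:
$$\mathcal K=\{P:I/K\preceq P\preceq KI\},\qquad \mathcal G=\{N:|g_a^\top Ng_{a'}|\le2\tau^2\sqrt{\nu_a\nu_{a'}}\ \ \forall a,a'\},$$
$$\Upsilon(N)=\max_{\|X\|\le\beta}\ \langle N,X\rangle-2K^6\|X\|_F^2.$$
Let $(P_t,N_t)$ be a saddle point of the convex-concave problem
$$\min_{P\in\mathcal K}\max_{N\in\mathcal G}\ \langle N,\Theta_t-P\rangle-\Upsilon(N). \tag{6}$$

After a change of geometry, the signal may be huge in a few unknown directions, so we filter it. Let $C_t$ be the sum of $x_sx_s^\top$ over the earlier rounds of the block. Let $\Pi_t$ project onto its eigenvectors with eigenvalue at most $2Kn$. Let $\tilde x_t$ be the point nearest to $\Pi_tx_t$ in
$$\mathcal X=\{x:\|x\|\le\tau\sqrt d,\ \ |g_a^\top x|\le\tau\sqrt{\nu_a}\ \ \forall a\}.$$
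With the likelihood gradient $G_t=\tilde x_t\tilde x_t^\top-P_t^{-1}$, each active pair computes $\zeta=g_a^\top(G_t+N_t)g_{a'}$ and updates
$$\tilde\pi(u)\propto\pi(u)\exp\big(-\eta\zeta u-\eta\varepsilon(c-u)^2\big),\qquad \pi\leftarrow\frac{\xi}{|\mathcal U|}+(1-\xi)\tilde\pi,\qquad c\leftarrow\phi_a^\top P_t\phi_{a'}. \tag{7}$$

### D. The Output Graph

Let $\hat r_e$ be the average of $(b_e^\top x_s)^2$ over the preceding $100\Lambda$ rounds. Start from $\bar P=P_t+(S_j^{-1}-KI)_+$. While some pair has $b_e^\top\bar P^{-1}b_e>8\kappa K^2\hat r_e$, add $b_eb_e^\top/(b_e^\top\bar P^{-1}b_e)$ to $\bar P$, stopping after at most $d$ additions. Then output
$$\hat L_t=\arg\min_L\ \operatorname{tr}(\bar P^{-1}L)-\ln\det L, \tag{8}$$
over Laplacians whose spectrum, in the original coordinates, lies in $[1/B,B]$.

**Algorithm 1** Graph tracking with a moving dictionary

**Input:** $d,T,B,\kappa$. **Output:** $\hat L_1,\dots,\hat L_T$.

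1. Output $I$ throughout block $0$.
2. At the start of each block $j\ge1$, compute $\hat Q_j$, $A_j$ and the dictionary.
3. In each round of the block:
   - compute $P_t,N_t$ by (5) and (6), and output $\hat L_t$ by (8);
   - receive $x_t$, filter it, and apply (7).

Every step is linear algebra, a convex problem of polynomial size, or a pass over $\mathcal U$. We treat these operations as exact. The running time is polynomial in $d,T,\kappa$ and $\log B$.

Several ingredients are borrowed. Updates (5) and (7) combine fixed share [12], Vovk's aggregating rule [13] and quadratic surrogates [14], applied coordinatewise as in [9]. Problem (6) adapts the constraint reduction of [15]. The proof of Lemma 1 uses least-element lists [16], Lipschitz partitions of unity [17] and matrix multiplicative weights [18]. The parent schedule is the logarithmic method [19].

## IV. Dynamic Regret Analysis

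We measure regret against the true graphs:
$$Reg_d(T):=\mathbb E\sum_{t=1}^T\rho^2(\hat L_t,L_t).$$
Our assumptions are the following.

**A1.** The Laplacians $L_1,\dots,L_T$ are fixed in advance, and the signals $x_t\sim\mathcal N(0,L_t^{-1})$ are independent.

**A2.** $I/B\preceq L_t\preceq BI$ for all $t$.

Only $\log B$ enters the bounds. Every connected unweighted graph satisfies **A2** with $B=d^2$.

**Theorem 1.** *Under **A1**–**A2**, Algorithm 1 satisfies*
$$Reg_d(T)\lesssim d^2+M_T+dV_T. \tag{9}$$
*More generally, for every sequence of Laplacians with $L_t/3\preceq L_t^\circ\preceq3L_t$ and $M^\circ$ edits,*
$$Reg_d(T)\lesssim d^2+M^\circ+dV_T+\sum_t\rho^2(L_t^\circ,L_t). \tag{10}$$

The second form covers graphs in which every weight moves slightly in every round. Define the relative path length
$$W_T=\sum_{t<T}\sum_e\min\{1,|\ln(w_{t+1,e}/w_{t,e})|\},$$
where an insertion or deletion counts $1$ and a pair that stays absent counts $0$.

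**Corollary 1.** *The same algorithm satisfies $Reg_d(T)\lesssim d^2+dV_T+W_T+(dT)^{1/3}W_T^{2/3}$.*

All proofs appear in the supplementary material below.

Theorem 1 separates two kinds of change. An edit has polylogarithmic cost, even if the graph is ill conditioned and edits occur in every round. Only changes to the skeleton cost a further factor $d$. There is no $\sqrt T$ term, and the algorithm needs neither a sparsity parameter nor the number of switches.

## V. Examples and Lower Bounds

**When the skeleton is cheap.** Any graph sequence can be generated by inserting and deleting weighted, possibly parallel, edges while keeping the graph connected. The *leverage* of such an operation is $w\,b_e^\top L^{-1}b_e\in(0,1]$, evaluated in the graph $L$ that contains the edge.

**Proposition 1.** *Let $\kappa\ge3$.*

*(a) If time splits into $m+1$ intervals, each admitting a constant skeleton, then $V_T\le dm$.*

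*(b) If the operations have total leverage $\mathcal L$, then $V_T=O(\Lambda\mathcal L)$.*

*(c) If all weights are nondecreasing in time, or all are nonincreasing, then $V_T=O(d\Lambda^2)$.*

Part (a) gives regret $\tilde O((m+1)d^2+M_T)$ for an unknown number $m$ of regime switches. Part (b) gives $\tilde O(d^2+M_T)$ when the leverage per edit is $\tilde O(1/d)$ on average, as for a typical edge of a dense graph. Part (c) gives the same bound for monotone networks, although their geometry may change by a large factor in every direction.

**Optimality.** The next result applies to all learners, efficient or not.

**Theorem 2.** *Let $\kappa\ge2$, $B\ge2d$ and $T\ge d^2$. Over sequences with $V_T=0$ and nonzero weights in $[1,2]$, every learner has worst-case regret*

- *$\Omega(d^2+M)$ under the constraint $M_T\le M$, for $M\le(d-1)(T-1)$;*
- *$\Omega(d^2+(dT)^{1/3}W^{2/3})$ under the constraint $W_T\le W$, for $W\le dT$.*

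Hence, for constant $\kappa$, (9) is minimax optimal up to logarithms over the class $M_T\le M$, $V_T\lesssim d+M/d$. Corollary 1 is likewise optimal when $V_T\lesssim d$.

## VI. Conclusion

We bounded the error of tracking an arbitrary sequence of connected graphs in polynomial time. Each edge change has polylogarithmic cost, and each change of a crude spectral approximation costs $\tilde O(d)$. We do not know whether efficient algorithms need the latter term, which dominates for repeatedly rewired trees. The term $d^2$ does not exploit a sparse initial graph. Our logarithmic factors are large, and we make no claim about practical performance.

## Supplementary Material

### A. Preliminaries

**(F1)** The distance $\rho$ is a metric, invariant under congruence [20, Ch. 6]. By (1), on $\mathcal K$ it agrees with the Frobenius distance up to a factor $\tilde O(1)$. Also, $\rho^2(X,X')\lesssim\operatorname{rank}(X-X')$ whenever both spectra lie within $\exp(\pm O(\Lambda))$.

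**(F2)** If the columns of $\Phi$ are $\omega$-local and $L$ is a Laplacian, then $\Phi^\top L\Phi\preceq\omega\operatorname{diag}(\phi_a^\top L\phi_a)$. This is Cauchy–Schwarz on each edge.

**(F3)** Let $n$ independent centered Gaussian vectors in $\mathbf 1^\perp$ have covariances between $\Sigma_1$ and $\Sigma_2$. Their sample covariance lies between $\Sigma_1/3$ and $2\Sigma_2$, except with probability $2\exp(-2d\Lambda)$.

Indeed, the singular values of a standard Gaussian $p\times p'$ matrix lie within $\sqrt p\pm(\sqrt{p'}+s)$, each side failing with probability at most $\exp(-s^2/2)$ [21, Cor. 5.35]. Take $s=\sqrt n/5$. For the upper bound, Anderson's inequality reduces to covariance $\Sigma_2$. For the lower bound, write the data matrix as one with $\mathcal N(0,\Sigma_1)$ rows plus an independent matrix. Projecting off the column space of the latter leaves at least $n-d$ independent $\mathcal N(0,\Sigma_1)$ rows.

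### B. Proof of Lemma 1

Let $F$ be a matrix whose columns span $\mathbf 1^\perp$. We view its rows $F_i$ as points.

*Ordering the points.* Delete the points one at a time. Each node points to its nearest remaining point, with ties broken by a fixed rule. It carries a weight, initially $1$, that doubles when that point is deleted. When $s$ points remain, delete the one with the least weight pointing to it. The total weight grows by a factor of at most $1+1/s$, so it ends at most $d(d+1)$.

Number the nodes in reverse order of deletion. Put $D_k(i)=\min_{l\le k}\|F_i-F_l\|$ and $D_0=\infty$. Each weight doubles at most $J$ times, so $D_k(i)<D_{k-1}(i)$ for at most $J$ values of $k$.

*A local expansion of $F$.* Let $p_i(y)$ be the first node within distance $\mathrm e^y$ of $F_i$. For $k<l$, let $h_{kl}(i)$ be the length of
$$\{y\in\mathbb R:p_i(y)=l,\ p_i(y+1)=k\}.$$
The function $p_i$ is monotone with at most $J$ values. So at most $2J$ of the $h_{kl}$ are nonzero at $i$, and the family is $4J$-local. Moreover,
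$$F_i-F_1=\int(F_{p_i(y)}-F_{p_i(y+1)})\,dy=\sum_{k<l}h_{kl}(i)(F_l-F_k). \tag{11}$$

If $F_k=F_l$, then $h_{kl}=0$. Otherwise the set above is the possibly empty interval from $\max(\ln D_l,\ln D_k-1)$ to $\min(\ln D_{l-1},\ln D_{k-1}-1)$. By the triangle inequality, it lies above $y_0=\ln(\|F_k-F_l\|/(1+\mathrm e))$. Replacing each endpoint by its maximum with $y_0$ preserves the length and makes the endpoint $\mathrm e^{-y_0}$-Lipschitz in $F_i$. Hence
$$|h_{kl}(i)-h_{kl}(i')|\,\|F_k-F_l\|\le8\|F_i-F_{i'}\|.$$

Let $\Psi_F=\sum hh^\top/(h^\top Qh)$, summed over the nonconstant $h_{kl}$. For a vector $f$, the quantity $f^\top\Psi_F^{-1}f$ is the least squared coefficient norm of an expansion of $f$ in these normalized functions. So (11), the Lipschitz bound and locality give
$$\operatorname{tr}(F^\top\Psi_F^{-1}F)\le\sum_{k<l}\|F_k-F_l\|^2h_{kl}^\top Qh_{kl}\le256J\operatorname{tr}(F^\top QF). \tag{12}$$

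*Covering all directions.* Use coordinates with $Q=I$. For $r=1,\dots,J$, let $\Psi_r=\Psi_F$, where $FF^\top=X_r:=\exp(-256J\sum_{s<r}\Psi_s)$. The Golden–Thompson inequality, the bound $\mathrm e^{-y}\le1/(\mathrm ey)$ and (12) give
$$\operatorname{tr}X_{r+1}\le\operatorname{tr}(X_r\mathrm e^{-256J\Psi_r})\le\operatorname{tr}X_r/\mathrm e.$$
Thus $\operatorname{tr}X_{J+1}\le d\mathrm e^{-J}\le\mathrm e^{-J/2}$, which implies $\sum_r\Psi_r\succeq I/512$. Take the union of the $J$ normalized families, with repetitions. ∎

### C. The Reference Geometry

Fix an optimal skeleton and replace $Q_t$ by $(Q_t+I/B)/2$. Its edits are unchanged, and now $Q_t\preceq L_t\preceq2\kappa Q_t$. Let $Q_j^-$ and $Q_j^+$ be its edgewise minimum and maximum over blocks $j-1$ and $j$. Then $I/(2B)\preceq Q_j^-\preceq BI$ and $Q_j^+\preceq dBI$. By (F3), except with probability $2\exp(-2d\Lambda)$,
$$Q_j^-/2\preceq S_j^{-1}\preceq6\kappa Q_j^+. \tag{13}$$
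If (13) holds, let $q_j$ be the number of pairs on which $Q_j^-$ and $Q_j^+$ differ, capped at $d$. Otherwise let $q_j=d$. This number is determined before block $j$ starts.

Put $\bar q=d+\sum_jq_j$. Each skeleton edit affects at most two values of $j$, so
$$\mathbb E\bar q\le d+2V_T+1. \tag{14}$$

**Lemma 2.** *(a) In the coordinates of block $j$, there is a subspace $\mathcal E_j$ of codimension at most $3q_j$ on which $Q_j^-/3\ge I/K$ and $6\kappa Q_j^+\le KI$ as quadratic forms. Consequently, any matrix between $Q_j^-/3$ and $6\kappa Q_j^+$ has at most $3q_j$ eigenvalues above $K$, and at most $3q_j$ below $1/K$.*

*(b) $\sum_j\operatorname{rank}(A_j-A_{j-1})\lesssim\bar q$.*

*Proof.* (a) If $q_j=d$, take $\mathcal E_j=\{0\}$. Otherwise $Q_j^-$ is feasible in (3). On $\ker(Q_j^+-Q_j^-)$ we have $6\kappa Q_j^-\ge S_j^{-1}$, so its objective value is at most $q_j$. Hence $6\kappa S_j^{1/2}\hat Q_jS_j^{1/2}$ has at most $2q_j$ eigenvalues below $1/2$. On a subspace of codimension at most $2q_j$, therefore,
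$$\hat Q_j\ge S_j^{-1}/(12\kappa)\ge Q_j^-/(24\kappa).$$
Also $\hat Q_j\preceq12\kappa Q_j^+$. Let $\mathcal E_j$ be the intersection of the two subspaces. There the forms $Q_j^-$ and $Q_j^+$ coincide. They are within a factor $24\kappa$ of $\hat Q_j$, and hence within $4(24\kappa)^2=K/(6\kappa)$ of $A_j$. The eigenvalue statement follows from the Courant–Fischer theorem.

(b) Obtain $Q'_j$ from $Q_j^-$ by clipping its eigenvalues relative to $\hat Q_j$ to $[1/(24\kappa),24\kappa]$. By the above, this changes at most $6q_j$ eigenvalues. Since consecutive windows overlap, $\operatorname{rank}(Q'_{j+1}-Q'_j)\le7(q_j+q_{j+1})$.

We use the S-divergence [22] as a potential:
$$\ln\det\tfrac{A+Q'_j}{2}-\tfrac12\ln\det A-\tfrac12\ln\det Q'_j\ge0.$$
It starts at $O(d\Lambda)$, and a rank-$r$ change of $Q'_j$ alters it by $O(r\Lambda)$. The first rule of Section III-A alters it by
$$\ln\big(1+v^\top(A+Q'_j)^{-1}v\big)-\tfrac12\ln2\le\tfrac14-\tfrac12\ln2<-0.09.$$
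The potential is invariant under inverting both matrices, so the same holds for the second rule. The total number of rank-one steps is thus $O(\Lambda\bar q)$. ∎

### D. The Dictionary

**Lemma 3.** *Each dictionary is $\omega$-local and has at most $\omega d$ atoms. In the coordinates of its block,*
$$\Phi\Gamma^\top=I,\qquad\|\Phi\|^2\le\sigma,\qquad\|\Gamma\|^2\le512K,\qquad\|g_a\|^2\le\nu_a\lesssim1.$$
*The total budget of all atoms ever born is $\tilde O(\bar q)$, and so is the number of blocks with births.*

*Proof.* Let $\ell_j\le2\Lambda$ be the number of nonzero binary digits of $j$. The atoms come from at most $\ell_j$ families of Lemma 1, which gives the locality and the size. In the original coordinates, we prove by induction that
$$\sum_a\phi_ag_a^\top=I,\qquad \phi_a^\top A_j\phi_a\le K\ell_j,\qquad \sum_ag_ag_a^\top\preceq512KA_j,\qquad g_ag_a^\top\preceq\nu_aA_j.$$

Stale duals vanish on $\mathcal W_j$. So retained atoms contribute $E$ to the first sum, and new atoms contribute $I-E$. The second claim follows from Lemma 1 and the definition of staleness.

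The forms $A_j$ and $A_{j'}$ agree on $\mathcal W_j$. Hence retained duals contribute at most $512K\|Ef\|_{A_j}^2$ to $\sum_a(g_a^\top f)^2$. New duals contribute at most $512K\|(I-E)f\|^2_{A_j}$, since $\Psi^{-1}\preceq512\hat Q_j$. Orthogonality gives the third claim. The fourth holds at birth by (4), and persists because $\|Ef\|_{A_{j'}}\le\|f\|_{A_j}$. Applying (F2) to $\hat Q_j$ gives $\|\Phi\|^2\le K^2\omega\cdot K\ell_j\le\sigma$.

The new duals span at most $\operatorname{codim}\mathcal W_j$ dimensions. By the third claim, the budget born at $j$ is $\tilde O(\operatorname{codim}\mathcal W_j)$. It remains to sum these codimensions.

At most $2\Lambda$ blocks have $j'=0$, and each contributes at most $d$. For any other block, let $r=\operatorname{rank}(A_j-A_{j'})$. Let $\bar\Phi$ contain the stale atoms, scaled to unit $A_j$-norm. The matrix $\bar\Phi^\top(A_j-A_{j'})\bar\Phi$ has rank at most $r$, diagonal entries at least $1/\ell_j$, and eigenvalues at most $K^2\omega$ by (F2). Taking its trace shows that at most $\ell_jK^2\omega r$ atoms are stale. Thus $\operatorname{codim}\mathcal W_j\lesssim r$.

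The intervals $(j',j]$ have at most $2\Lambda$ distinct lengths, and those of equal length are disjoint. Lemma 2(b) now gives $\sum_j\operatorname{codim}\mathcal W_j\lesssim\bar q$. ∎

In particular, $G_t\in\mathcal G$, so $|\zeta|\le\gamma$ in (7).

### E. The Regret of the Experts

From now on, round $t$ lies in block $j\ge1$, and we use that block's coordinates. Write $\rho_t=\rho(L_t^\circ,L_t)$. Let $L_t'\in\mathcal K$ be $L_t$ with its eigenvalues clipped to $[1/K,K]$.

Call an atom *heavy* if $\phi_a^\top Q_j^+\phi_a>2K\sigma$. Let $u_t$ be $\Phi^\top L_t^\circ\Phi$ with the rows and columns of heavy atoms set to zero, and let $U_t=\Gamma u_t\Gamma^\top$.

**Lemma 4.** *There are at most $6\omega q_j$ heavy atoms. Moreover, $\|u_t\|\le\beta$, $\|U_t-L'_t\|\le\beta$, and*
$$\|u_t-\Phi^\top L_t'\Phi\|_F^2+\|U_t-L_t'\|_F^2\lesssim q_j+\rho_t^2.$$

*Proof.* Let $\bar\Phi$ contain the $p$ heavy atoms, scaled to unit $Q_j^+$-norm. Then $\|\bar\Phi\|^2\le1/(2K)$. The matrix $\bar\Phi^\top Q_j^+\bar\Phi$ has trace $p$ and norm at most $\omega$. Its form is at most $I/2$ on the preimage of $\mathcal E_j$. Hence $p\le p/2+3q_j\omega$.

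By (F2) and $L_t^\circ\preceq6\kappa Q_j^+$, we have $\|u_t\|\le12\kappa K\sigma\omega$. Together with $\|\Gamma\|^2\le512K$, this gives both operator bounds.

Let $L_t''$ be $L_t^\circ$ clipped to $\mathcal K$. By Lemma 2(a), each of the two clippings has rank at most $6q_j$. So $u_t-\Phi^\top L_t''\Phi$ has rank at most $2p+6q_j$ and norm $\tilde O(1)$. By (F1), $\|L_t''-L_t'\|_F^2\lesssim q_j+\rho_t^2$. Finally, $U_t-L_t'=\Gamma(u_t-\Phi^\top L_t'\Phi)\Gamma^\top$. ∎

**Lemma 5.** *For every realization of the signals,*
$$\sum_t\langle G_t+N_t,\Theta_t-U_t\rangle\le\varepsilon\sum_t\|\Phi^\top P_t\Phi-u_t\|_F^2+\tilde O(M^\circ+d\bar q).$$

*Proof.* The left side is the sum of $\zeta(\theta_{aa'}-u_{t,aa'})$ over all rounds and active pairs. Fix a pair. The function
$$\zeta\mapsto\sum_u\pi(u)\exp\big(\eta\zeta(\theta-u)-\eta\varepsilon(c-u)^2\big)$$
is convex and equals $\sqrt{Z_+Z_-}$ at $\zeta=\pm\gamma$. Since $\cosh y\le\exp(y^2/2)$ and $\eta^2\gamma^2/2=\eta\varepsilon$, we have $\sqrt{Z_+Z_-}\le(Z_++Z_-)/2\le1$. Therefore
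$$\tilde\pi(u)\ge\pi(u)\exp\big(\eta\zeta(\theta-u)-\eta\varepsilon(c-u)^2\big).$$
Every weight $\pi(u)$ lies in $[\xi/|\mathcal U|,1]$, and $(1-\xi)^T\ge1/\mathrm e$. So, for each $u\in\mathcal U$ and any run of consecutive active rounds,
$$\sum\big[\zeta(\theta-u)-\varepsilon(c-u)^2\big]\le\frac{1+\ln(|\mathcal U|/\xi)}{\eta}\lesssim\nu_a\nu_{a'}. \tag{15}$$
Apply (15) on each maximal run on which $u_{t,aa'}$ is constant. Rounding to $\mathcal U$ costs $\tilde O(1)$ in total, because $\tilde O(d^2)$ pairs are active per round. Three contributions remain.

*First runs.* Atoms are inherited only from parents, so a pair first becomes active when its younger atom is born. The budgets in one dictionary sum to $\tilde O(d)$. Lemma 3 then gives $\sum\nu_a\nu_{a'}\lesssim d\bar q$, summed over all pairs that are ever active.

*Later runs.* Each costs $\tilde O(1)$, so it suffices to count them. The descendants of a block, together with the block itself, form an interval of time. Hence, between two active rounds of a pair, both atoms were born at the current block or at one of its ancestors. All such atoms form an $\omega$-local family. Each edit of $L^\circ$ therefore starts at most $\omega^2$ runs. Any other run starts because an atom becomes or ceases to be heavy. By Lemma 4, block $j$ accounts for $\tilde O(dq_j)$ of these.

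*Anchors.* Except in the first round of a run, $(c-u_{t,aa'})^2$ is the squared $(a,a')$ entry of $\Phi^\top P_s\Phi-u_s$ at the pair's previous active round $s$. In the first round of a later run, it is at most $4\beta^2$. In a pair's very first round, it is $u_{t,aa'}^2$. These last terms sum to at most $\|u_t\|_F^2\le d\beta^2$ in each of the $\tilde O(\bar q)$ blocks with births. ∎

### F. The Filtered Signal

Let $\mathbb E_t$ denote expectation given $x_1,\dots,x_{t-1}$.

**Lemma 6.** *There are numbers $\chi_t\ge q_j+\rho_t^2$, determined before round $t$, such that $\mathbb E\sum_t\chi_t\lesssim d\,\mathbb E\bar q+\sum_t\rho_t^2$ and, for every symmetric $X$,*
$$\big|\langle\mathbb E_t\tilde x_t\tilde x_t^\top-L_t'^{-1},X\rangle\big|\lesssim\sqrt{\chi_t}\,\|X\|_F+\chi_t\|X\|.$$

*Proof.* Let $\mathcal Y$ be spanned by the eigenvectors of $Q_j^-$ with eigenvalue below $1/K$. Its dimension is at most $3q_j$. Split $x_t=x_t'+y_t$ with $y_t\in\mathcal Y$ and $x'_t\perp\mathcal Y$. Since $L_t\succeq Q_j^-$, the covariance of $x_t'$ is at most $KI$. Put
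$$z_t=\Pi_tx_t',\qquad\Delta_t=\tilde x_t-z_t,\qquad\chi_t=q_j+\rho_t^2+\operatorname{rank}(I-\Pi_t)+\mathbb E_t\|\Delta_t\|^2.$$
The matrix $\mathbb E_tz_tz_t^\top-L_t'^{-1}$ has norm at most $K$ and rank $O(\chi_t)$. Also,
$$|\mathbb E_tz_t^\top X\Delta_t|\le\sqrt{K\chi_t}\,\|X\|_F,\qquad|\mathbb E_t\Delta_t^\top X\Delta_t|\le\chi_t\|X\|.$$
This proves the displayed inequality.

To sum the $\chi_t$, note that $z_t\in\mathcal X$ whenever it satisfies the constraints from the duals and each of its coordinates is at most $\tau$ in absolute value. These are at most $(\omega+1)d$ conditions, and each fails with probability at most $2\exp(-3\Lambda)$. If $z_t\in\mathcal X$, then $\|\Delta_t\|\le\min(\|\Pi_ty_t\|,2\tau\sqrt d)$, because projection onto $\mathcal X$ is nonexpansive. Otherwise $\|\Delta_t\|\le\tau\sqrt d+\|z_t\|$. Cauchy–Schwarz gives
$$\mathbb E_t\|\Delta_t\|^2\lesssim\mathbb E_t\min(d,\|\Pi_ty_t\|^2)+1/T.$$

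Condition on the earlier blocks. By (F3), $\sum x_t'x_t'^\top\preceq2KnI$ over the block, except on an event that contributes $\tilde O(1/T)$ to the expected sums below. Assume this inequality. Then $C_t\le2KnI$ on $\mathcal Y^\perp$, so $\operatorname{rank}(I-\Pi_t)\le3q_j$.

Let $Y_t=KnI+\sum_{s<t}y_sy_s^\top$, summed within the block. Since $y_sy_s^\top\preceq2x_sx_s^\top+2x_s'x_s'^\top$, we have $\Pi_tY_t\Pi_t\preceq9KnI$. Hence $\|\Pi_ty_t\|^2\le9Kn\,y_t^\top Y_t^{-1}y_t$. Telescoping $\ln\det Y_t$ gives
$$\sum_t\min(1,y_t^\top Y_t^{-1}y_t)\le2\sum_t\ln(1+y_t^\top Y_t^{-1}y_t)\le6q_j\ln\Big(1+\sum_t\|y_t\|^2\Big).$$
By **A2** and Jensen's inequality, the right side has expectation $O(q_j\Lambda)$. So the block contributes $\tilde O(dq_j+n/T)$ to $\mathbb E\sum_t(\chi_t-\rho_t^2)$. Summing over blocks finishes the proof. ∎

### G. Proof of Theorem 1

**Step 1: the matrices $P_t$ are accurate.** Let $\delta_t=\|P_t-L_t'\|_F$ and $\bar G=\mathbb E_tG_t$. We drop the index $t$. The matrices $P,N,\Theta,U$ are determined before the round.

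Since $L'\in\mathcal K$, $-\bar G\in\mathcal G$ and $\Upsilon$ is even, the saddle point (6) satisfies
$$\langle N,P-L'\rangle\ge0,\qquad\langle\bar G+N,\Theta-P\rangle\ge\Upsilon(N)-\Upsilon(\bar G).$$
Since $\|U-L'\|\le\beta$, the definition of $\Upsilon$ gives
$$\langle N,L'-U\rangle\ge-\Upsilon(N)-2K^6\|U-L'\|_F^2.$$
Adding these three inequalities and using Lemma 4,
$$\langle\bar G+N,\Theta-U\rangle\ge\langle\bar G,P-U\rangle-\Upsilon(\bar G)-\tilde O(\chi). \tag{16}$$

Let $D=L'^{-1}-P^{-1}=L'^{-1}(P-L')P^{-1}$. Then $\|D\|_F\le K^2\delta$ and $\langle D,P-L'\rangle\ge\delta^2/K^2$. Lemma 6 controls $\bar G-D$. Together with Lemma 4, it yields
$$\Upsilon(\bar G)\le\frac{\big(K^2\delta+\tilde O(\sqrt\chi)\big)^2}{8K^6}+\tilde O(\chi)\le\frac{\delta^2}{4K^2}+\tilde O(\chi),$$
$$\langle\bar G,P-U\rangle\ge\frac{\delta^2}{K^2}-\tilde O(\delta\sqrt\chi+\chi)\ge\frac{3\delta^2}{4K^2}-\tilde O(\chi).$$
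So the left side of (16) is at least $\delta^2/(2K^2)-\tilde O(\chi)$. On the other hand, Lemmas 3 and 4 give
$$\varepsilon\|\Phi^\top P\Phi-u\|_F^2\le2\varepsilon\sigma^2\delta^2+\tilde O(\chi)=\frac{\delta^2}{4K^2}+\tilde O(\chi).$$
Take expectations in Lemma 5, and use Lemma 6 and (14). We obtain
$$\mathbb E\sum_t(\delta_t^2+q_j)\lesssim d^2+M^\circ+dV_T+\sum_t\rho_t^2. \tag{17}$$

**Step 2: the output graphs are accurate.** In every round, $\rho^2(\hat L_t,L_t)\le4d\Lambda^2$. So block $0$ costs $\tilde O(d^2)$.

Put $R_e=b_e^\top Q_t^{-1}b_e$. Call a later round *ordinary* if the skeleton is constant on $[t-100\Lambda,t]$ and $R_e/(4\kappa)\le\hat r_e\le2R_e$ for all $e$. The first condition fails in at most $100\Lambda V_T$ rounds. When it holds, each $b_e^\top x_s$ in the window has variance in $[R_e/(2\kappa),R_e]$. By the chi-square tail bound, the second condition then fails with probability at most $d^2\exp(-6\Lambda)$. Thus the rounds that are not ordinary cost $\tilde O(dV_T+d)$ in expectation.

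By (17), it suffices to show that in an ordinary round
$$\rho^2(\hat L_t,L_t)\lesssim\delta_t^2+q_j. \tag{18}$$
We may assume $q_j<d$, so that (13) holds.

By Lemma 2(a), both $(S_j^{-1}-KI)_+$ and $H:=(Q_j^+-KI)_+$ have rank at most $3q_j$. Throughout the loop of Section III-D, $Q_t\preceq K^2(\bar P+H)$. Each added matrix is at most $b_eb_e^\top/R_e\preceq Q_t$, so all spectra stay within $\exp(\pm O(\Lambda))$.

Each addition raises $\ln\det\bar P$ by $\ln2$. It raises $\ln\det(\bar P+H)$ by at most $K^2R_e/(8\kappa K^2\hat r_e)\le1/2$. The difference $\ln\det(\bar P+H)-\ln\det\bar P$ is nonnegative and starts at $O(q_j\Lambda)$. So there are $O(q_j\Lambda)$ additions. If there are $d$ of them, then $d\lesssim q_j$ and (18) is trivial. Otherwise,
$$b_e^\top\bar P^{-1}b_e\le16\kappa K^2R_e\quad\text{for all }e,\qquad\rho^2(\bar P,L_t)\lesssim\delta_t^2+q_j, \tag{19}$$
where the second bound follows from (F1) along the chain $\bar P,P_t,L_t',L_t$.

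The Laplacian $Q_t-Q_j^-$ has at most $q_j$ edges, each of weight at most $1/R_e$. By (19), $\operatorname{tr}(\bar P^{-1}(Q_t-Q_j^-))\lesssim q_j$. Moreover, $Q_j^-\preceq2S_j^{-1}\preceq2K^2\bar P$. Since $L_t\preceq2\kappa Q_t$, the eigenvalues $\mu_i$ of $\bar P^{-1}L_t$ satisfy
$$\sum_i(\mu_i-4\kappa K^2)_+\lesssim q_j. \tag{20}$$

Let $\psi(\mu)=\mu-1-\ln\mu$. For $\mu\ge\exp(-O(\Lambda))$,
$$\ln^2\mu\lesssim\psi(\mu)\lesssim\ln^2\mu+(\mu-4\kappa K^2)_+.$$
Up to an additive constant, the objective in (8) is the sum of $\psi$ over the eigenvalues of $\bar P^{-1}L$. By (19) and (20), this sum is $\tilde O(\delta_t^2+q_j)$ at the feasible point $L_t$, and hence also at $\hat L_t$. Thus $\rho^2(\hat L_t,\bar P)\lesssim\delta_t^2+q_j$, and the triangle inequality gives (18). This proves (10). Taking $L_t^\circ=L_t$ proves (9). ∎

### H. Proof of Corollary 1

Fix $h\in(0,1]$ and start with $L_1^\circ=L_1$. Reset $w_e^\circ$ to the true weight whenever their logarithms differ by more than $h$, or exactly one of them is zero. Each reset uses at least $h$ of the path length, so $M^\circ\le W_T/h$. Also, $L_t^\circ$ is within a factor $\mathrm e^h$ of $L_t$, so $\rho_t^2\le dh^2$. Apply (10) with $h=\min\{1,(W_T/(dT))^{1/3}\}$. If $W_T=0$, use (9). ∎

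### I. Proof of Proposition 1

Part (a) follows from (2).

For (b), we sample by leverage, as in [23], [24]. For each edge $f$, store an estimate $\hat\ell_f$ of its leverage. Set it to the true value when the edge appears, and whenever the two differ by a factor of at least $2$. Put $p_f=\min(1,48\Lambda\hat\ell_f)$. Give each edge one independent uniform number in $[0,1]$. Keep the edge, with weight $w_f/p_f$, whenever that number is at most $p_f$.

A sum of independent positive semidefinite matrices of norm at most $r$, with mean $I$, has spectrum in $[1/2,3/2]$ except with probability $2d\exp(-1/(12r))$ [25]. After whitening by $L_t$ and splitting the deterministic terms into small pieces, this applies with $r=1/(24\Lambda)$. So, with probability above $1/2$, two thirds of the sampled sequence is a skeleton.

An operation of leverage $\ell$ edits the sample directly with probability at most $96\Lambda\ell$. It moves all other leverages in the same direction. Since leverages sum to $d-1$, they move by $\ell$ in total. A reset edits the sample with probability at most $96\Lambda$ times the change in $\hat\ell_f$. The expected number of edits is therefore at most $192\Lambda\mathcal L$, and Markov's inequality proves (b).

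For (c), treat each increase in weight as the insertion of a parallel edge. An insertion of leverage $\ell$ multiplies the determinant by $1/(1-\ell)\ge\mathrm e^\ell$. Hence $\mathcal L\le2d\ln B$. Reversing time handles decreasing weights. ∎

### J. Proof of Theorem 2

We use Assouad's argument. Suppose the current graph is determined by $p$ independent fair bits, and $\rho^2$ is at least $\alpha$ times the Hamming distance. Suppose also that flipping one bit changes the law of the past signals by Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, any guess of a bit is wrong with probability at least $1/4$. Rounding $\hat L_t$ to the nearest candidate at most doubles its distance to the truth. So the expected error in that round is at least $\alpha p/16$.

*The term $d^2$.* Take a static complete graph with random weights in $\{1,2\}$. Since $dI\preceq L\preceq2dI$, we may take $\alpha=1/(8d^2)$. One flip has divergence at most $2/d^2$ per signal. Each of the first $\lfloor d^2/4\rfloor$ rounds thus costs $\Omega(1)$.

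*The term $M$.* Take a star with log-weights in $\{0,h\}$, where $h\le1/2$. Then $\alpha=h^2$, and one flip has divergence at most $h^2/2$ per signal. Let $h=1/2$ and redraw $\lfloor M\rfloor$ weights in total, at most $d-1$ before each round. The redrawn bits are independent of the past. Conditioning on the other bits gives a total cost of $\Omega(\lfloor M\rfloor)$.

*The drift term.* For $W>0$, redraw all weights of the star every $k=\lceil(dT/W)^{2/3}\rceil$ rounds, with $h=1/(2\sqrt k)$. Then $W_T\le dTh/k\le W$, and one flip has divergence at most $1/8$. The total cost is $\Omega(dT/k)=\Omega((dT)^{1/3}W^{2/3})$.

The static example belongs to both classes, and the larger of two lower bounds is at least half their sum. ∎
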